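\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,bm,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\wh}{\widehat}
\def\E{\mathbb E}
\DeclareMathOperator{\Tr}{tr}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Asymptotic Normality for the Spatial Concordance Correlation Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the maximum likelihood estimator of the spatial concordance correlation coefficient is asymptotically normal for a bivariate Gaussian process with Wendland covariance, observed on an increasing domain. The result is due to Vallejos, P\'erez, Ellison and Richardson, who derived it from the general theorem of Mardia and Marshall. We normalize the spatial precision matrix to have determinant one, so that estimation amounts to minimizing a $2\times2$ determinant over one real variable. A single expansion of this determinant gives consistency, the rate of convergence and the limit law. The argument uses one derivative of the covariance function and no general theorem on likelihood asymptotics. A further step shows that the parameter space need not be bounded.
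\end{abstract}

\end{frontmatter}

\section{Introduction}

Two instruments can give highly correlated readings and still disagree. Concordance coefficients are designed to detect this, and the best known of them is the concordance correlation coefficient (CCC) of \cite{Lin:1989}. Its many extensions are reviewed by \cite{Vallejos:2026}. To compare digital images of a forest canopy, \cite{Vallejos:2020} introduced a spatial CCC (SCCC) that depends on a lag. Their main theorem says that its maximum likelihood (ML) estimator is asymptotically normal under a bivariate Wendland model.

Their proof checks the conditions of \cite{Mardia:1984}. It computes four first and ten second derivatives of the covariance matrix, and a $4\times4$ information matrix whose nonsingularity is referred to an extension of \cite{Bevilacqua:2015}. The theorem of Mardia and Marshall rests in turn on that of \cite{Sweeting:1980}, which concerns a local maximum of the likelihood. The most direct alternative we know is the method of \cite{Bachoc:2014,Bachoc:2020} for scalar fields. It assumes a compact parameter space, three derivatives and two identifiability conditions. It first proves consistency by a uniform law of large numbers, and then expands the likelihood equations.

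In this paper we prove the theorem directly. One inequality, read off from two entries in each row of the correlation matrix, settles both identifiability and the size of the information. One expansion of the profile likelihood, uniform in the range parameter, then reduces the problem to Lyapunov's central limit theorem. Several of the ingredients are known. The profile likelihood of a separable model is classical \citep[see][]{McCullagh:2008}, and normalizing by the determinant is known to make parameters orthogonal \citep{Paindaveine:2008,McCormack:2023}. From \cite{Bachoc:2014,Bachoc:2020} we take the lower bound of a Kullback--Leibler divergence by a Frobenius norm and the diagonalization of the score. Comparing a minimizer with the vertex of a parabola is a standard device \citep[proof of Theorem 5.23]{Vaart:1998}.

\section{Preliminaries and Notation}

For fixed $\nu>0$, let
$$\phi(x)=(1+(\nu+1)x)(1-x)_+^{\nu+1},\qquad\text{so that}\qquad \phi'(x)=-(\nu+1)(\nu+2)\,x(1-x)_+^{\nu}.$$
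We consider a zero-mean Gaussian process $(X(\bm s),Y(\bm s))^\top$ with covariance function
\begin{equation}\label{eq:model}
\bm C(\bm h)=\bm A\,\phi(\|\bm h\|/b),\qquad
\bm A=\begin{pmatrix}\sigma_1^2&\rho_{12}\sigma_1\sigma_2\\ \rho_{12}\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},
\end{equation}
where $\bm A$ is positive definite and $b>0$ is the range. The parameter is $\bm\theta=(\sigma_1^2,\sigma_2^2,\rho_{12},b)^\top$. Lin's CCC is $\rho_c(\bm A)=2A_{12}/\Tr\bm A$, and the SCCC at lag $\bm h$ is
$$g(\bm\theta)=\rho_c(\bm A)\,\phi(\|\bm h\|/b)=\frac{2\rho_{12}\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}\,\phi(\|\bm h\|/b).$$

The sampling scheme is that of \cite{Vallejos:2020}: the sites $\bm s_1,\dots,\bm s_n$ form a rectangle $D_n$ of the lattice $\Delta\mathbb Z^2$, and $n\to\infty$. We choose units so that $\Delta=1$. Put $r_{ij}=\|\bm s_i-\bm s_j\|$ and $\bm\Gamma_b=[\phi(r_{ij}/b)]_{i,j=1}^n$. The data form an $n\times2$ matrix $\bm Z$ with covariance $\bm A\otimes\bm\Gamma_b$. Up to a constant, the log-likelihood is
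\begin{equation}\label{eq:lik}
\ell=-\frac n2\log\det\bm A-\log\det\bm\Gamma_b-\frac12\Tr\bigl(\bm A^{-1}\bm Z^\top\bm\Gamma_b^{-1}\bm Z\bigr).
\end{equation}
The Fisher information $\bm F_n(\bm\theta)$ is the covariance matrix of the score $\nabla\ell$.

A subscript $0$ marks the true value, so that $\bm\Gamma_0=\bm\Gamma_{b_0}$. A prime on a function of $b$ denotes its derivative. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $b$.

If \eqref{eq:model} is a covariance function on $\mathbb R^2$, then for every finite set of lattice sites
\begin{equation}\label{eq:eig}
\lambda_{\min}(\bm\Gamma_b)\ge c\,b^{-3},\qquad b\ge1.
\end{equation}
The usual Fourier argument for this is given in the Appendix. For $b\le1$ we have $\bm\Gamma_b=\bm I$. Hence every bounded interval $\mathcal I\subset(0,\infty)$ satisfies
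\begin{equation}\label{eq:eigI}
\inf_n\,\inf_{b\in\mathcal I}\lambda_{\min}(\bm\Gamma_b)>0.
\end{equation}

\section{A Normalized Precision Matrix and its Properties}\label{sec:prop}

In this section $b_0>1$, and $\mathcal I$ is a bounded interval that satisfies \eqref{eq:eigI} and has $b_0$ in its interior. For $b\in\mathcal I$ we write $t=b-b_0$. Let $\beta=\min(\nu,1)/2$.

\begin{definition}
The normalized precision matrix is
$$\bm M_b=\tau_b\,\bm\Gamma_0^{1/2}\bm\Gamma_b^{-1}\bm\Gamma_0^{1/2},\qquad\text{where}\quad \tau_b=(\det\bm\Gamma_b/\det\bm\Gamma_0)^{1/n}.$$
We also set $k_b=n^{-1}\Tr\bm M_b-1$ and $J_n=n^{-1}\|\bm M_0'\|_F^2$.
\end{definition}

We need four properties.

\begin{itemize}
\item[1.] $\bm M_0=\bm I$ and $\det\bm M_b=1$. Differentiating the determinant gives $\Tr\bm M_0'=0$.

\item[2.] $c\bm I\preceq\bm M_b\preceq C\bm I$, $\ \|\bm M_b'\|\le C$, and $\|\bm M_b'-\bm M_0'\|\le C|t|^{2\beta}$.

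Since $\mathcal I$ is bounded, only a fixed finite set of lattice lags contributes to $\bm\Gamma_b$. Bounding the operator norm by row sums and using the formula for $\phi'$, we see that $\bm\Gamma_b$ and $\bm\Gamma_b'$ are bounded and H\"older continuous of order $2\beta$, uniformly in $n$. By \eqref{eq:eigI}, $\bm\Gamma_b^{-1}$ and $\log\tau_b$ are bounded. Their derivatives, $-\bm\Gamma_b^{-1}\bm\Gamma_b'\bm\Gamma_b^{-1}$ and $n^{-1}\Tr(\bm\Gamma_b^{-1}\bm\Gamma_b')$, are then also bounded and H\"older continuous of order $2\beta$.

\item[3.] $k_b\ge ct^2$.

Let $\mu_i\in[c,C]$ be the eigenvalues of $\bm M_b$, and let $\psi(x)=x-1-\log x\ge0$. Because $\sum\log\mu_i=0$,
$$nk_b=\sum_i\psi(\mu_i)\ge c\sum_i(\mu_i^{-1}-1)^2=c\|\bm M_b^{-1}-\bm I\|_F^2\ge c\|\tau_b^{-1}\bm\Gamma_b-\bm\Gamma_0\|_F^2.$$
Put $\gamma_b=\phi(1/b)\in[0,1]$. Each row of the last matrix has the entry $x=\tau_b^{-1}-1$ on the diagonal and the entry $y=\tau_b^{-1}\gamma_b-\gamma_0$ at a nearest neighbor. Now $|x|+|y|\ge|y-\gamma_bx|=|\gamma_b-\gamma_0|$. This is at least $c|t|$, since $\gamma_b$ is nondecreasing and has a positive derivative at $b_0$.

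\item[4.] $2k_b=J_nt^2+O(|t|^{2+2\beta})$ uniformly in $n$, and $c\le J_n\le C$.

The expansion follows from $2\psi(\mu_i)=(\mu_i-1)^2+O(|t|^3)$ and $\|\bm M_b-\bm I-t\bm M_0'\|\le C|t|^{1+2\beta}$. Letting $t\to0$ in property 3 gives $J_n\ge c$, and property 2 gives $J_n\le C$.
\end{itemize}

\section{Inference}

The SCCC is estimated by substituting the ML estimator of $\bm\theta$ into $g$.

\begin{theorem}\label{main}
Fix $\nu>0$. Let a zero-mean bivariate Gaussian process with covariance function \eqref{eq:model} and parameter $\bm\theta_0$ be observed on $D_n$, where $b_0>\Delta$, and let $\|\bm h\|<b_0$. Let $\mathcal I\subset(0,\infty)$ be an interval with $b_0$ in its interior, and let $\wh{\bm\theta}_n$ maximize the likelihood over all positive definite $\bm A$ and all $b\in\mathcal I$. Suppose that either
\begin{itemize}
\item[(i)] \eqref{eq:model} is a covariance function on $\mathbb R^2$, in which case $\mathcal I=(0,\infty)$ is allowed; or
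\item[(ii)] $\mathcal I$ is bounded and satisfies \eqref{eq:eigI}.
\end{itemize}
Then $\wh{\bm\theta}_n$ exists with probability tending to one, and
$$\left(\nabla g(\bm\theta_0)^\top\bm F_n(\bm\theta_0)^{-1}\nabla g(\bm\theta_0)\right)^{-1/2}\bigl(g(\wh{\bm\theta}_n)-g(\bm\theta_0)\bigr)\xrightarrow{D}\mathcal N(0,1),\quad\text{as } n\to\infty.$$
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

With $x=\|\bm h\|/b$, direct differentiation gives the gradient
$$\nabla g(\bm\theta)=\frac{2\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}
\left(\frac{\rho_{12}(\sigma_2^2-\sigma_1^2)\phi(x)}{2\sigma_1^2(\sigma_1^2+\sigma_2^2)},\
\frac{\rho_{12}(\sigma_1^2-\sigma_2^2)\phi(x)}{2\sigma_2^2(\sigma_1^2+\sigma_2^2)},\
\phi(x),\ -\frac{\rho_{12}\,x\phi'(x)}{b}\right)^{\!\top}.$$

Case (i) is Theorem 1 of \cite{Vallejos:2020}. The two inequalities on $b_0$ are implicit there, because the standardization is undefined without them. If $b_0\le\Delta$, then $\bm\Gamma_0'=\bm 0$ and $\bm F_n(\bm\theta_0)$ is singular. If $\|\bm h\|\ge b_0$, then $\nabla g(\bm\theta_0)=\bm 0$.

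Case (ii) covers $0<\nu<5/2$, where \eqref{eq:model} is not a covariance function on the plane but may still be one on the lattice. The eigenvalue bound is then a hypothesis. The original proof uses the same bound at $b_0$, inferring it from the positive definiteness of each matrix, which alone does not give uniformity in $n$. Since $\|\bm\Gamma_b'\|\le C$, the bound at $b_0$ implies \eqref{eq:eigI} on an interval around $b_0$.

\section{Discussion}

The proof is short because $\bm A$ can be eliminated exactly, and because $\rho_c$ is unchanged when $\bm A$ is multiplied by the scalar $\tau_b$. What remains is a problem in one variable, governed by the gap $k_b$ between the arithmetic and geometric means of the eigenvalues of $\bm M_b$. Property 3 does the work of both identifiability conditions of \cite{Bachoc:2020}, and of the nonsingularity condition of \cite{Mardia:1984}. No Hessian is computed, consistency needs no separate proof, and $\bm F_n/n$ need not be shown to converge.

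Section \ref{sec:prop} and Steps 1--3 of the Appendix are the whole argument when the range is sought in a bounded interval. This already yields the local maximum that the original proof provides. Step 4 goes beyond the earlier arguments and is needed only for an unbounded interval. The only input that is not textbook material is the description of the Fourier transform of $\phi$, which is used solely to obtain \eqref{eq:eig}.

\section{Future Work}

When the two components have different ranges, the covariance matrix is no longer a Kronecker product, and $\bm A$ cannot be eliminated as it is here. It would be useful to find an equally direct argument for that model. It would also be of interest to treat an unbounded range for irregular designs, since Step 4 relies on the lattice.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section*{The Wendland Spectral Density}

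The following facts are due to \cite{Gneiting:2002}, \cite{Zastavnyi:2006} and \cite{Chernih:2014}. They are collected in \citet[equation (2) and Theorem 1, with $d=2$, $\kappa=1$, $\mu=\nu$]{Bevilacqua:2019}.

\medskip
\noindent{\bf Theorem.} The function $\phi(\|\cdot\|)$ is positive definite on $\mathbb R^2$ if and only if $\nu\ge5/2$. In that case its spectral density $\wh\phi\ge0$ satisfies $\wh\phi(\bm\omega)\ge c\|\bm\omega\|^{-5}$ for $\|\bm\omega\|\ge a$, for some $a>0$.

\medskip
To deduce \eqref{eq:eig}, let $b\ge1$. On the square $[a,a+2\pi b]^2$ we have $\wh\phi\ge cb^{-5}$, and the functions $e^{\mathrm i\bm\omega^\top\bm s_j/b}$ are orthogonal there. Restricting the integral to this square gives
$$\bm v^\top\bm\Gamma_b\bm v=\int_{\mathbb R^2}\wh\phi(\bm\omega)\Bigl|\sum_jv_je^{\mathrm i\bm\omega^\top\bm s_j/b}\Bigr|^2d\bm\omega\ge cb^{-5}(2\pi b)^2\|\bm v\|^2.$$

\section*{Proof of Theorem \ref{main}}

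In Steps 1--3 the interval $\mathcal I$ is bounded, so that Section \ref{sec:prop} applies in both cases.

\medskip
\noindent\emph{Step 1: reduction to one variable.}
The matrix $\bm W=\bm\Gamma_0^{-1/2}\bm Z\bm A_0^{-1/2}$ has independent $\mathcal N(0,1)$ entries. Use the coordinates $(\bm B,b)$, where $\bm B=\tau_b\bm A_0^{-1/2}\bm A\bm A_0^{-1/2}$. The true value is $(\bm I,b_0)$, and up to a constant \eqref{eq:lik} becomes
\begin{equation}\label{eq:lik2}
\ell=-\frac n2\left[\log\det\bm B+\Tr(\bm B^{-1}\bm S_b)\right],\qquad \bm S_b=\frac1n\bm W^\top\bm M_b\bm W.
\end{equation}
For fixed $b$ the unique maximizer is $\bm B=\bm S_b$. Thus $\wh b$ minimizes $\det\bm S_b$, and $\wh{\bm B}=\bm S_{\wh b}$.

\medskip
\noindent\emph{Step 2: the expansion.}
For a nonrandom symmetric $n\times n$ matrix $\bm N$, let
$$\bm R(\bm N)=\frac1n\left(\bm W^\top\bm N\bm W-(\Tr\bm N)\bm I\right),\qquad\text{so that}\qquad \E\|\bm R(\bm N)\|_F^2=\frac{6\|\bm N\|_F^2}{n^2}\le\frac{6\|\bm N\|^2}{n}.$$
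In particular $\bm S_0-\bm I=\bm R(\bm I)$, $\bm R(\bm M_0')$ and $T_n=\Tr\bm R(\bm M_0')$ are all $O_p(n^{-1/2})$. Since $\bm R$ is linear,
$$\bm S_b-\bm S_0=k_b\bm I+t\bm R(\bm M_0')+\int_{b_0}^b\bm R(\bm M_x'-\bm M_0')\,dx.$$
For every $b\in\mathcal I$, the norm of the integral is at most $|t|^{1+\beta}\xi_n$, where
$$\xi_n=\int_{\mathcal I}\frac{\|\bm R(\bm M_x'-\bm M_0')\|}{|x-b_0|^{1+\beta}}\,dx.$$
By property 2, $\E\xi_n\le Cn^{-1/2}\int_{\mathcal I}|x-b_0|^{\beta-1}dx\le Cn^{-1/2}$. Therefore
\begin{equation}\label{eq:S}
\bm S_b-\bm S_0=k_b\bm I+t\bm R(\bm M_0')+O_p\bigl(n^{-1/2}|t|^{1+\beta}\bigr).
\end{equation}
Here and in \eqref{eq:det}, the random factor implicit in $O_p$ does not depend on $b$. For $2\times2$ matrices,
$$\det(\bm S_0+\bm E)-\det\bm S_0=\Tr\bm E+\det\bm E+O(\|\bm S_0-\bm I\|\,\|\bm E\|).$$
Substituting \eqref{eq:S}, and using $0\le k_b\le Ct^2$ and $|t|\le C$, we obtain
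\begin{equation}\label{eq:det}
\det\bm S_b-\det\bm S_0=2k_b+k_b^2+tT_n+O_p\bigl(n^{-1/2}|t|^{1+\beta}+n^{-1}|t|\bigr).
\end{equation}

By property 3, the right side is at least $c|t|(|t|-\varepsilon_n)$ for some $\varepsilon_n=O_p(n^{-1/2})$. It is thus positive for $|t|>\varepsilon_n$. By continuity the minimum is attained with probability tending to one, and every minimizer $\wh b=b_0+\wh t$ has $|\wh t|\le\varepsilon_n$.

Let $t^*=-T_n/(2J_n)=O_p(n^{-1/2})$. At any $t=O_p(n^{-1/2})$, property 4 shows that \eqref{eq:det} equals
$$J_n(t-t^*)^2-J_n(t^*)^2+o_p(n^{-1}).$$
Its value at $\wh t$ is at most its value at $t^*$, so $J_n(\wh t-t^*)^2=o_p(n^{-1})$. Together with \eqref{eq:S}, this gives
\begin{equation}\label{eq:lin}
(\wh{\bm B}-\bm I,\ \wh b-b_0)=(\bm R(\bm I),\ t^*)+o_p(n^{-1/2}).
\end{equation}

\medskip
\noindent\emph{Step 3: the limit law.}
Write $\bm M_0'=\bm O^\top\mathrm{diag}(d_1,\dots,d_n)\bm O$ with $\bm O$ orthogonal. Then $|d_i|\le C$, $\sum d_i=0$, and the rows $\bm w_i^\top$ of $\bm O\bm W$ are independent standard normal vectors. By \eqref{eq:lik2}, the score at $(\bm I,b_0)$ in the direction $(\bm H,u)$, with $\bm H$ symmetric, is
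\begin{equation}\label{eq:score}
\dot\ell(\bm H,u)=\frac n2\left[\Tr(\bm H\bm R(\bm I))-uT_n\right]=\frac12\sum_{i=1}^n\Tr\left[(\bm H-ud_i\bm I)(\bm w_i\bm w_i^\top-\bm I)\right].
\end{equation}
Its variance is
$$\frac12\sum_{i=1}^n\|\bm H-ud_i\bm I\|_F^2=\frac n2\|\bm H\|_F^2+nJ_nu^2.$$
This quadratic form is the Fisher information $\widetilde{\bm F}_n$ in the new coordinates. Its eigenvalues lie in $[cn,Cn]$, and the leading term $(\bm R(\bm I),t^*)$ of \eqref{eq:lin} is exactly $\widetilde{\bm F}_n^{-1}$ applied to the score.

Since $\rho_c$ is scale invariant, $g(\bm\theta)$ equals
$$G(\bm B,b)=\rho_c(\bm A_0^{1/2}\bm B\bm A_0^{1/2})\,\phi(\|\bm h\|/b).$$
This function is continuously differentiable and does not depend on $n$. Its gradient $\nabla G$ at $(\bm I,b_0)$ is nonzero because $\partial g/\partial\rho_{12}>0$. By \eqref{eq:lin},
$$g(\wh{\bm\theta}_n)-g(\bm\theta_0)=\dot\ell(\bm a_n)+o_p(n^{-1/2}),\qquad \bm a_n=\widetilde{\bm F}_n^{-1}\nabla G=O(n^{-1}).$$
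The variance of $\dot\ell(\bm a_n)$ is $V_n=\nabla G^\top\widetilde{\bm F}_n^{-1}\nabla G\ge c/n$. The Jacobian of a change of coordinates cancels in this expression, so $V_n=\nabla g(\bm\theta_0)^\top\bm F_n(\bm\theta_0)^{-1}\nabla g(\bm\theta_0)$. By \eqref{eq:score}, $V_n^{-1/2}\dot\ell(\bm a_n)$ is a sum of $n$ independent centered variables with total variance one and fourth moments $O(n^{-2})$. Lyapunov's theorem completes the proof for bounded $\mathcal I$.

\medskip
\noindent\emph{Step 4: an unbounded range.}
Assume (i). Step 1 is valid for all $b>0$, and $\det\bm S_0\to1$ in probability. It is therefore enough to find constants $m>b_0$ and $\delta>0$ such that
\begin{equation}\label{eq:far}
\bm S_b\succeq(1-o_p(1))\,e^{\delta}\bm I\qquad\text{uniformly in } b\ge m.
\end{equation}
Indeed, with probability tending to one the minimizers over $\mathcal I$ are then those over $\mathcal I\cap(0,m]$.

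For $b\ge1$ let $\bm P_b=(b^3\bm\Gamma_b)^{-1}$, so that $\|\bm P_b\|\le C$ by \eqref{eq:eig}. Let $p_b$ and $q_b$ be the arithmetic and geometric means of the eigenvalues $\lambda_i$ of $\bm N_b=\bm\Gamma_0^{1/2}\bm P_b\bm\Gamma_0^{1/2}$. Then $\bm M_b=\bm N_b/q_b$. We can write
$$\phi(x)=1-\tfrac12(\nu+1)(\nu+2)x^2+x^3\chi(x),$$
where $\chi$ is bounded and Lipschitz on $[0,\infty)$. As in the theory of intrinsic random functions \citep{Matheron:1973}, the first two terms contribute nothing on the space $\mathcal V=\{\bm v:\sum v_i=0,\ \sum v_i\bm s_i=\bm 0\}$, and so
\begin{equation}\label{eq:contrast}
\bm v^\top\bm P_b^{-1}\bm v=\sum_{i,j}v_iv_j\,r_{ij}^3\,\chi(r_{ij}/b),\qquad\bm v\in\mathcal V.
\end{equation}

(a) \emph{The mean $p_b$ is bounded below.} For $n>4$, each site $\bm s_i$ is one of three consecutive collinear sites. Let $\bm v\in\mathcal V$ put the weights $1,-2,1$ on them. The Cauchy--Schwarz inequality and \eqref{eq:contrast} give
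$$1\le v_i^2\le(\bm P_b)_{ii}\,\bm v^\top\bm P_b^{-1}\bm v\le C(\bm P_b)_{ii}.$$
Hence $p_b\ge\lambda_{\min}(\bm\Gamma_0)\Tr(\bm P_b)/n\ge c$.

(b) \emph{The two means are separated.} Let $m$ be a positive integer and $b\ge m$. Some coset of $m\mathbb Z^2$ contains at least $n/m^2$ sites. The corresponding principal submatrix of $\bm\Gamma_b$ is a correlation matrix of range $b/m$ on the unit lattice. By \eqref{eq:eig}, the same submatrix of $\bm P_b^{-1}$ is at least $cm^3\bm I$, with $c$ independent of $m$. Since $\|\bm\Gamma_0\|\le C$, the min--max principle shows that at least $n/m^2$ of the $\lambda_i$ are at most $Cm^{-3}$. By (a), we can fix $m>b_0$ so large that $Cm^{-3}\le p_b/2$. Then
$$\log\frac{p_b}{q_b}=\frac1n\sum_i\psi(\lambda_i/p_b)\ge\frac{\psi(1/2)}{m^2}=:\delta,\qquad b\ge m.$$

(c) \emph{The random error is uniformly small.} Let the columns of $\bm U$ be an orthonormal basis of $\mathcal V$, and put $\bm Q_b=\bm U(\bm U^\top\bm P_b^{-1}\bm U)^{-1}\bm U^\top$. Then $\bm P_b^{-1/2}\bm Q_b\bm P_b^{-1/2}$ is an orthogonal projection of rank at least $n-3$. Hence $\widetilde{\bm N}_b=\bm\Gamma_0^{1/2}\bm Q_b\bm\Gamma_0^{1/2}$ satisfies $\bm 0\preceq\widetilde{\bm N}_b\preceq\bm N_b\preceq C\bm I$ and $\Tr\widetilde{\bm N}_b\ge np_b-C$. By \eqref{eq:contrast} and $r_{ij}\le n$, the matrix $\bm U^\top\bm P_b^{-1}\bm U$ is Lipschitz in $1/b\in(0,1]$ with constant $Cn^5$. Its inverse is bounded, so $\widetilde{\bm N}_b$ has the same Lipschitz property.

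For $\bm w\sim\mathcal N(\bm 0,\bm I)$, symmetric $\bm N$ with $\|\bm N\|\le C$, and $\epsilon>0$, the Chernoff bound for weighted chi-squared variables gives
$$\mathbb P\bigl(|\bm w^\top\bm N\bm w-\Tr\bm N|>\epsilon n\bigr)\le2e^{-c_\epsilon n}.$$
By polarization and a union bound, $\bm R(\widetilde{\bm N}_b)=o_p(1)$ uniformly over the $n^6$ values $1/b=i/n^6$, $1\le i\le n^6$. Moving $1/b$ to the nearest such value changes $\bm R(\widetilde{\bm N}_b)$ by at most $Cn^{-1}(1+\|\bm S_0\|)$. Thus, uniformly in $b\ge1$,
$$q_b\bm S_b\succeq\frac1n\bm W^\top\widetilde{\bm N}_b\bm W\succeq(p_b-o_p(1))\bm I.$$
With (a) and (b), this proves \eqref{eq:far}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bachoc(2014)]{Bachoc:2014}
Bachoc, F., 2014. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. Journal of Multivariate Analysis 125, 1--35.

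\bibitem[Bachoc(2020)]{Bachoc:2020}
Bachoc, F., 2020. Asymptotic analysis of maximum likelihood estimation of covariance parameters for Gaussian processes: an introduction with proofs. arXiv:2009.07002.

\bibitem[Bevilacqua et~al.(2019)]{Bevilacqua:2019}
Bevilacqua, M., Faouzi, T., Furrer, R., Porcu, E., 2019. Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. Annals of Statistics 47, 828--856. arXiv:1607.06921.

\bibitem[Bevilacqua et~al.(2015)]{Bevilacqua:2015}
Bevilacqua, M., Vallejos, R., Velandia, D., 2015. Assessing the significance of the correlation between the components of a bivariate Gaussian random field. Environmetrics 26, 545--556.

\bibitem[Chernih and Hubbert(2014)]{Chernih:2014}
Chernih, A., Hubbert, S., 2014. Closed form representations and properties of the generalised Wendland functions. Journal of Approximation Theory 177, 17--33.

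\bibitem[Gneiting(2002)]{Gneiting:2002}
Gneiting, T., 2002. Compactly supported correlation functions. Journal of Multivariate Analysis 83, 493--508.

\bibitem[Lin(1989)]{Lin:1989}
Lin, L., 1989. A concordance correlation coefficient to evaluate reproducibility. Biometrics 45, 255--268.

\bibitem[Mardia and Marshall(1984)]{Mardia:1984}
Mardia, K.V., Marshall, R.J., 1984. Maximum likelihood estimation of models for residual covariance in spatial regression. Biometrika 71, 135--146.

\bibitem[Matheron(1973)]{Matheron:1973}
Matheron, G., 1973. The intrinsic random functions and their applications. Advances in Applied Probability 5, 439--468.

\bibitem[McCormack and Hoff(2023)]{McCormack:2023}
McCormack, A., Hoff, P., 2023. Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.

\bibitem[McCullagh(2008)]{McCullagh:2008}
McCullagh, P., 2008. Marginal likelihood for parallel series. Bernoulli 14, 593--603.

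\bibitem[Paindaveine(2008)]{Paindaveine:2008}
Paindaveine, D., 2008. A canonical definition of shape. Statistics \& Probability Letters 78, 2240--2247.

\bibitem[Sweeting(1980)]{Sweeting:1980}
Sweeting, T.J., 1980. Uniform asymptotic normality of the maximum likelihood estimator. Annals of Statistics 8, 1375--1381.

\bibitem[Vallejos(2026)]{Vallejos:2026}
Vallejos, R., 2026. Agreement coefficients for continuous variables: a review. arXiv:2604.22965.

\bibitem[Vallejos et~al.(2020)]{Vallejos:2020}
Vallejos, R., P\'erez, J., Ellison, A.M., Richardson, A.D., 2020. A spatial concordance correlation coefficient with an application to image analysis. Spatial Statistics 40, 100405. Cited here in the version arXiv:1905.05016.

\bibitem[van~der Vaart(1998)]{Vaart:1998}
van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

\bibitem[Zastavnyi(2006)]{Zastavnyi:2006}
Zastavnyi, V.P., 2006. On some properties of Buhmann functions. Ukrainian Mathematical Journal 58, 1184--1208.

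\end{thebibliography}

\end{document}
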